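# Gradient training of an attack network converges to the ideal adversarial attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network can represent the ideal adversarial attack. The attacker's objective is not concave, however, and it has been unclear whether gradient training finds that attack. We prove that it does for a deep residual network that carries its unspent perturbation budget as an extra coordinate. The gradient with respect to one residual block at the input bounds the shortfall from the ideal attack, for every Lipschitz loss, data distribution and norm. With small weight decay and enough depth, every stationary point that does at least as well as the zero initialization is nearly globally optimal. For defense models that are nearly convex in their trained weights, alternating gradient descent–ascent then reaches an approximate global Nash equilibrium in its last iterate. A variant that grows the attack network one block at a time does so with polynomially many steps and samples in each fixed dimension, and approaches the adversarial Bayes risk.

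## 1 Introduction

Adversarial training minimizes the largest loss attainable within a small ball around each input [18]. The inner maximization is not concave. It is usually handled by projected gradient ascent (PGD), which can stop at a poor local maximum. A model may then appear robust only because the attack has failed [2].

An alternative is to train a second network to produce the perturbations [8, 13, 29]. Haldar and Song [12] developed a theory for this approach. They describe the attack through a projected gradient flow, approximate it by a neural network, and derive sample-size rates for the game between the attack and defense networks. Their rates assume that both networks are optimized to near global optimality, whereas their algorithm takes alternating gradient steps. Recent bounds for attack generators also contain an optimization error term [5]. This leaves a basic question. *Does gradient training of the two networks find the ideal attack and a truly robust model?*

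The convergence results known to us avoid the nonconcavity in one of three ways. Some assume that the inner problem is strongly concave, at least locally [24, 27]. Others prove robustness against the attack used in training [10]. A third group lets the attacker optimize over probability measures, or reweight particles, so that its payoff is linear in its strategy [11, 19]. None of these covers a finite attack network trained by backpropagation on a general loss surface.

We answer the question positively for a residual attack network with a budget coordinate and a small random start.

### 1.1 Contribution

1. **A gradient certifies global optimality** (Theorems 2.2 and 3.2). Place a zero-initialized residual block in front of an attack. The gradient with respect to that block bounds the attack's shortfall from the ideal attack. The bound is independent of the complexity of the attack.
2. **Deep attack networks have no spurious stationary points above their initial value** (Theorem 3.3). No concavity of the loss or regularity of the ideal attack is assumed.
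3. **The two-network game converges** (Theorem 4.1). Alternating gradient steps on a finite sample reach an approximate Nash equilibrium, where the attacker may deviate to any measurable attack.
4. **Growing the network gives a polynomial rate** (Theorem 4.2 and Corollary 4.3). Accuracy $\epsilon$ takes $\epsilon^{-O(D)}$ steps and samples in dimension $D$. An exponent linear in $D$ is unavoidable.

Several ingredients come from other fields. Theorem 2.2 is an analogue of the performance difference lemma with a restart distribution, due to Kakade and Langford [15]. That lemma underlies global guarantees for policy gradients [1, 7]. For parametrized policies those guarantees involve an approximation or closure condition tied to the current policy. Here one fixed direction works for every current attack, so no such condition is needed.

Building a policy backwards in time, as Algorithm 2 does, goes back to [3]. Conservation of kinetic energy along a regularized flow is classical in shape analysis and known for residual networks [20, 22]. Earlier global optimality results for residual networks [4, 6, 17] rely on convexity of the terminal loss, or a similar condition, which fails here. The two-timescale argument follows [16].

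### 1.2 Problem definition / Notation

Let $(x,y)\sim\mathcal P$, an arbitrary distribution on $[0,1]^D\times\mathcal Y$ with $\mathcal Y$ finite. Attacks have strength $\delta>0$ in an arbitrary norm $\|\cdot\|$. We write $|\cdot|$ for the Euclidean norm.

A model $f$ and a loss $\mathcal L$ define the *loss surface* $F(z,y)=\mathcal L(f(z),y)$. Throughout, $F$ maps $\mathbb R^D\times\mathcal Y$ to $[0,1]$ and is $L$-Lipschitz in $z$, with $L\ge1$. Any ReLU network with a locally Lipschitz loss qualifies once its input is clipped to a box and the loss is rescaled.

An *attack* is a measurable function $\lambda(x,y,\zeta)$ with $\|\lambda\|\le\delta$, where $\zeta$ is an independent random seed. Put
$$R(F,\lambda)=\mathbb E F(x+\lambda,y),\qquad R(F)=\mathbb E\max_{\|u\|\le\delta}F(x+u,y).$$
An *ideal attack* $\lambda^*(x,y)$ is a measurable choice of maximizer.

Constants $c,C>0$ depend only on $D$, the norm, $\delta$ and $|\mathcal Y|$, and may change between lines. We fix an accuracy $\epsilon\in(0,1/2]$ and three length scales:
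$$a=\min(1,\delta/8)\,\epsilon/L,\qquad \eta=a^3,\qquad r=a^7 .$$
No exponent has been optimized. Proofs are in Appendix B.

## 2 Best adversarial attack

### 2.1 Gradient flow is only locally best

The optimality proof for the gradient flow attack in [12, Theorem 2.1] checks first- and second-order conditions, which are local. To see the difference, take $F(z)=z^2-z^3/3$ and $\delta=1$, before rescaling. The critical points $0$ and $2$ are nondegenerate and more than $\delta$ apart. From $x\in(0,0.1]$ the projected flow ends at $x+1$, yet $F(x+1)<0.77$ and $F(x-1)>1.05$.

No small change to the *output* of this attack improves it. We will instead change what enters the attack.

### 2.2 Attacks that carry their budget

A *state* $s=(z,t)\in\mathbb R^{D+1}$ consists of a position and a remaining budget. A move must pay for its length, so the permitted moves form the closed convex cone
$$\mathcal K=\{(u,-b):\|u\|\le b\}.$$

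**Definition 2.1 (Admissible map).** A measurable map $T:\mathbb R^{D+1}\times\mathcal Y\to\mathbb R^D$ is *admissible* if $\|T((z,t),y)-z\|\le t$ whenever $t\ge0$.

Like PGD, our attack uses a random start. Let $\zeta=(\zeta_z,\zeta_t)$ be a standard Cauchy vector in $\mathbb R^{D+1}$, and set
$$s_0=(x,\delta-a)+\eta\zeta,\qquad \mathcal G=\{\eta\|\zeta_z\|+\eta|\zeta_t|\le a\}.$$
The density of $\eta\zeta$ is $q(u)=c\,\eta\,(\eta^2+|u|^2)^{-(D+2)/2}$.

An admissible $T$ defines an attack $\lambda_T$, equal to $T(s_0,y)-x$ on $\mathcal G$ and to zero otherwise. By the triangle inequality, $\|\lambda_T\|\le\delta$ always. Training uses the payoff $V(F,T)=\mathbb E F(T(s_0,y),y)$, which satisfies
$$|V(F,T)-R(F,\lambda_T)|\le\mathbb P(\mathcal G^c)\le C\eta/a=Ca^2. \tag{2.1}$$

### 2.3 The shortfall is bounded by a directional derivative

Write $g_y(s)=F(T(s,y),y)$, and let $m_y(s)$ be the joint density of $(s_0,y)$. For a compactly supported $C^1$ vector field $v=(v_y)_{y\in\mathcal Y}$, define
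$$\mathcal D_{F,T}(v)=-\sum_y\int g_y\,\operatorname{div}(m_yv_y)\,ds. \tag{2.2}$$
If $g_y$ is $C^1$, integration by parts gives $\mathcal D_{F,T}(v)=\mathbb E\langle\nabla g_y(s_0),v_y(s_0)\rangle$. Thus (2.2) is the rate at which the payoff changes when the input of $T$ moves along $v$.

**Theorem 2.2.** *For every $F$ and $\mathcal P$ there is a compactly supported $C^2$ field $v^*$, with values in $\mathcal K$, such that every admissible $T$ satisfies*
$$R(F)-V(F,T)\le \mathcal D_{F,T}(v^*)+C\epsilon .$$

The idea is to follow $g_y$ along the segment from $(x,\delta)$ to $(x+\lambda^*,0)$. At the first endpoint it equals the loss that $T$ achieves. At the second it equals the ideal loss, because an attack with no budget cannot move. The shortfall is therefore an integral of derivatives of $g_y$ in a permitted direction. The field $v^*$ averages these segments over the data, and it does not depend on $T$.

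## 3 Residual attack networks and their stationary points

Choose $b$ so that $[-b,b]^D$ contains the $\delta$-neighbourhood of $[0,1]^D$, and let
$$Q=[-b-1,b+1]^D\times[3a/2,\delta+1].$$
Let $\varphi$ be the centred tensor-product cubic B-spline on $\mathbb R^{D+1}$. It is nonnegative, $C^2$, and supported in $[-2,2]^{D+1}$. Our hidden units are
$$\varphi_i(s)=\varphi(s/r-i),\qquad i\in I=\{i\in\mathbb Z^{D+1}:ri\in Q\}.$$

**Definition 3.1 (Residual attack network).** A *block* has weights $\vartheta=(\vartheta_{i,y})$ in the cone $\Theta=\mathcal K^{I\times\mathcal Y}$ and computes
$$v_\vartheta(s,y)=\sum_{i\in I}\varphi_i(s)\,\vartheta_{i,y}.$$
The network of depth $N$ with weights $\theta=(\theta^1,\dots,\theta^N)\in\Theta^N$ computes
$$s_j=s_{j-1}+\tfrac1N v_{\theta^j}(s_{j-1},y),\qquad T_\theta(s_0,y)=z_N,$$
where $s_j=(z_j,t_j)$. We put $|\theta|_N^2=\frac1N\sum_j|\theta^j|^2$.

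Let $\Pi$ denote Euclidean projection onto $\Theta$ or $\Theta^N$. It acts separately on each weight vector $\vartheta_{i,y}$. Define $G(F,T)$ by
$$\langle G(F,T),\vartheta\rangle=\mathcal D_{F,T}(v_\vartheta)\quad\text{for all }\vartheta.$$
This is the gradient of the payoff with respect to a zero-initialized block placed in front of $T$.

**Theorem 3.2 (Gradient certificate).** *There is $M\le C(L/\epsilon)^{16D}$ such that, for every $F$, every $\mathcal P$ and every admissible $T$,*
$$R(F)-V(F,T)\le M\,|\Pi G(F,T)|+C\epsilon .$$

The map $T$ may have any architecture and may be discontinuous. A trained network has no spare block, but depth and weight decay supply the same conclusion. We call a point *stationary* if it satisfies the first-order condition for a constrained maximum.

**Theorem 3.3 (No spurious stationary points).** *For each $0<\beta\le(\epsilon/M)^2$ there is $N_0$, independent of $F$ and $\mathcal P$, with the following property. Let $N\ge N_0$, let $F$ be $C^1$ in $z$, and let $\theta\in\Theta^N$ be a stationary point of*
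$$J(\theta)=V(F,T_\theta)-\tfrac\beta2|\theta|_N^2$$
*with $J(\theta)\ge J(0)$. Then $T_\theta$ is admissible and*
$$R(F)-R(F,\lambda_{T_\theta})\le C\epsilon .$$
*For $\beta=(\epsilon/M)^2$ one can take $\log N_0\le C(L/\epsilon)^{31D}$.*

**Remark.** The theorem covers loss surfaces with many local maxima. It also covers surfaces that are exactly flat near the data, where gradient ascent from the data point does not move. The shortfall is nonnegative for every seed, so by Markov's inequality most fixed values of $\zeta$ give a deterministic attack with shortfall $O(\epsilon)$.

## 4 Convergence of adversarial training

### Zero-sum game and Nash gap

The defense now has weights $w$ in a compact convex subset $\mathcal W$ of a Euclidean unit ball, and loss surface $F_w$. Define
$$\operatorname{Gap}(w,\lambda)=R(F_w)-\min_{w'\in\mathcal W}R(F_{w'},\lambda).$$
This is the total that the two players can gain by deviating, with the attacker free to use any measurable attack. A gap of at most $\epsilon$ has three consequences:

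- The attack $\lambda$ is within $\epsilon$ of ideal against $w$.
- The true adversarial risk of $w$ is within $\epsilon$ of $\min_{w'}R(F_{w'})$.
- The attack $\lambda$ forces loss at least $\min_{w'}R(F_{w'})-\epsilon$ on every model in the class.

We use the following assumptions.

- **A0.** Each $F_w$ takes values in $[0,1]$ and is $L$-Lipschitz in $z$. It is differentiable in $w$, with $|\nabla_wF_w|\le L'$ and $L'\ge1$.
- **A1.** The function $w\mapsto F_w(z,y)+\frac\epsilon2|w|^2$ is convex.
- **A2** (Theorem 4.1 only). The gradient of $F_w(z,y)$ in $(w,z)$ exists and is Lipschitz.

**Remark.** A1 concerns the weights and says nothing about concavity in the input. It is vacuous for a fixed model of any architecture. It holds for a convex loss when the last layer is trained. For a smooth convex loss it also holds when the hidden weights of a smooth two-layer network are trained within a fixed ball, provided the output is scaled by $\text{width}^{-1/2}$ and the width is large. The Hessian of such a network in its weights has norm $O(\text{width}^{-1/2})$ on bounded inputs.

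### End-to-end training

Draw $n$ independent copies of $(x,y,\zeta)$, and let $V_n$ be the empirical version of $V$. Set
$$U(w,\theta)=V_n(F_w,T_\theta)+\epsilon|w|^2-\tfrac\beta2|\theta|_N^2 .$$

**Algorithm 1.** Start from any $w_0\in\mathcal W$ and $\theta_0=0$, and repeat
$$w_{k+1}=\Pi_{\mathcal W}\big(w_k-\tilde\gamma\,\nabla_wU(w_k,\theta_k)\big),\qquad
\theta_{k+1}=\Pi\big(\theta_k+\bar\gamma\,\nabla_\theta U(w_{k+1},\theta_k)\big).$$

This is the alternating scheme of [12], with one step per player, weight decay and projection. The attacker sees only gradients of the defense. It never compares the losses of two candidate perturbations.

**Theorem 4.1 (Global convergence).** *Assume A0–A2, and take $\beta$ and $N\ge N_0$ as in Theorem 3.3. Let $\tilde\gamma>0$ be small enough, and then let $\bar\gamma>0$ be small enough. Every $T_{\theta_k}$ is admissible, and*
$$\limsup_{k\to\infty}\operatorname{Gap}(w_k,\lambda_{T_{\theta_k}})\le C\epsilon+Z_n,\qquad \mathbb EZ_n\le C'n^{-1/2}.$$
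*Here $Z_n\ge0$. The constant $C'$ and the step-size thresholds depend on the two architectures, the loss and the regularization, but not on $\mathcal P$, $n$ or the sample.*

### Convergence rate

Polynomial depth suffices if blocks are added one at a time, always at the input. Consider the random vector $\widehat G(F,T)$ with components
$$\widehat G_{i,y'}=-\mathbf 1\{y=y'\}\,F(T(s_0,y),y)\,\big[\nabla\varphi_i(s_0)+\varphi_i(s_0)(\nabla\log q)(\eta\zeta)\big]. \tag{4.1}$$
By (2.2), its mean is $G(F,T)$. It is a likelihood-ratio estimator in the sense of [28], and it needs no smoothness of $F$.

**Algorithm 2.** Start from any $w_{-1}\in\mathcal W$ and any admissible $T_0$, such as $T_0((z,t),y)=z$. For $k=0,\dots,K-1$, using fresh samples throughout:

1. From $w_{k-1}$, take $K$ projected stochastic gradient steps on $w\mapsto V(F_w,T_k)+\epsilon|w|^2$. The $p$-th step has size $1/(\epsilon p)$. Call the result $w_k$.
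2. Let $\widehat G_k$ be the average of $K$ copies of $\widehat G(F_{w_k},T_k)$.
3. Set $\vartheta_k=\gamma\,\Pi\widehat G_k$ and $T_{k+1}(s,y)=T_k(s+v_{\vartheta_k}(s,y),y)$.

Return $(\widehat w,\widehat\lambda)=(w_k,\lambda_{T_k})$ for a uniformly random $k<K$.

**Theorem 4.2 (Adversarial training rate).** *Assume A0 and A1. For $\gamma=c\,\epsilon r^2/L'^2$ and a suitable $K\le CL'^4(L/\epsilon)^{50D}$, Algorithm 2 uses $2K^2$ samples and*
$$\mathbb E\operatorname{Gap}(\widehat w,\widehat\lambda)\le C\epsilon .$$

If $\mathcal P$ is a point mass and the model is fixed, the task is to maximize a Lipschitz function on a ball. This requires on the order of $(L/\epsilon)^D$ queries in the worst case [21], so the exponent must grow linearly in $D$.

Finally, we compare with all measurable models. Let $\mathcal V$ be a compact convex subset of a Euclidean unit ball, such as the probability simplex. Let $\mathcal L(\cdot,y):\mathcal V\to[0,1]$ be convex and $C^1$. The *adversarial Bayes risk* is
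$$R^*_\delta=\inf_f\ \mathbb E\sup_{\|u\|\le\delta}\mathcal L(f(x+u),y),$$
where $f$ ranges over Borel maps $\mathbb R^D\to\mathcal V$ and $\mathcal P$ is completed. In the next result, constants may also depend on $\mathcal L$.

**Corollary 4.3.** *There is a defense class with one hidden layer of B-spline units for which Algorithm 2 uses $C\epsilon^{-O(D)}$ samples and, for every $\mathcal P$, achieves*
$$\mathbb E\,R(F_{\widehat w})\le R^*_{\delta+\epsilon}+C\epsilon .$$
*Randomly rounding $x+\widehat\lambda$ to a grid gives an attack $\widetilde\lambda$ of strength $\delta+\epsilon$ with*
$$\mathbb E\inf_f\ \mathbb E\big[\mathcal L(f(x+\widetilde\lambda),y)\,\big|\,\text{training}\big]\ge R^*_\delta-C\epsilon .$$
*If $x$ has density at most $B$, then $R^*_{\delta+\epsilon}\le R^*_\delta+CB\epsilon$.*

## 5 Discussion and conclusion

**Why the network escapes local maxima.** Each PGD step follows the gradient of the loss $F$. An early block of an attack network follows the gradient of $F\circ T$, where $T$ is the rest of the network. This function records what the later blocks have learned on other inputs and with smaller budgets. Information about a distant maximum thus travels back to the data point through a chain of local updates.

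**Limitations.** The architecture differs from that of [12]. It has a budget coordinate, a random start and fixed hidden units. The depth in Theorems 3.3 and 4.1 is very large, so those results are best read as qualitative. The rate in Theorem 4.2 does not improve on exhaustive search; it shows that gradient training attains the same form of worst-case complexity. The results on the game need A1, while those on attacking a fixed model do not. We do not know whether end-to-end training succeeds at polynomial depth.

**Conclusion.** The framework of [12] assumes that the game between the two networks can be solved. For residual attack networks that track their budget, gradient steps solve it to any prescribed accuracy, whatever local maxima the loss has. An attack network can therefore save computation at test time and also reach maxima that pointwise gradient ascent misses.

## References

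[1] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. JMLR, 2021.

[2] A. Athalye, N. Carlini, D. Wagner. Obfuscated gradients give a false sense of security. ICML, 2018.

[3] J. Bagnell, S. Kakade, A. Ng, J. Schneider. Policy search by dynamic programming. NIPS, 2003.

[4] R. Barboni, G. Peyré, F.-X. Vialard. On global convergence of ResNets: from finite to infinite width using linear parameterization. NeurIPS, 2022.

[5] M. Baronov, D. Vorobev, M. Rusanova, P. Sokerin, A. Zaytsev. GENADA: efficient generative time series adversarial attack framework. arXiv:2608.12535.

[6] P. Bartlett, S. Evans, P. Long. Representing smooth functions as compositions of near-identity functions with implications for deep network optimization. arXiv:1804.05012.

[7] J. Bhandari, D. Russo. Global optimality guarantees for policy gradient methods. Operations Research, 2024.

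[8] A. J. Bose et al. Adversarial example games. NeurIPS, 2020.

[9] S. Bubeck. Convex optimization: algorithms and complexity. Found. Trends Mach. Learn., 2015.

[10] R. Gao et al. Convergence of adversarial training in overparametrized neural networks. NeurIPS, 2019.

[11] C. García Trillos, N. García Trillos. On adversarial robustness and the use of Wasserstein ascent-descent dynamics to enforce it. Information and Inference, 2024.

[12] R. Haldar, Q. Song. On neural network approximation of ideal adversarial attack and convergence of adversarial training. arXiv:2307.16099.

[13] J. Hamm, A. Mehra. Machine vs machine: minimax-optimal defense against adversarial examples. arXiv:1711.04368.

[14] V. Jog. Reverse Euclidean and Gaussian isoperimetric inequalities for parallel sets with applications. arXiv:2006.09568.

[15] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

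[16] T. Lin, C. Jin, M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. ICML, 2020.

[17] Y. Lu, C. Ma, Y. Lu, J. Lu, L. Ying. A mean-field analysis of deep ResNet and beyond. ICML, 2020.

[18] A. Madry et al. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.

[19] L. Meunier et al. Mixed Nash equilibria in the adversarial examples game. ICML, 2021.

[20] M. Miller, A. Trouvé, L. Younes. Geodesic shooting for computational anatomy. J. Math. Imaging Vision, 2006.

[21] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[22] H. Owhadi. Do ideas have shape? Physica D, 2023.

[23] A. Rakhlin, O. Shamir, K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. ICML, 2012.

[24] A. Sinha, H. Namkoong, J. Duchi. Certifying some distributional robustness with principled adversarial training. ICLR, 2018.

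[25] L. Stachó. On the volume function of parallel sets. Acta Sci. Math., 1976.

[26] A. van der Vaart. *Asymptotic Statistics.* Cambridge, 1998.

[27] Y. Wang et al. On the convergence and robustness of adversarial training. ICML, 2019.

[28] R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. Machine Learning, 1992.

[29] C. Xiao et al. Generating adversarial examples with adversarial networks. IJCAI, 2018.

## Appendix A. Supporting results

Projection onto a closed convex cone is 1-Lipschitz and positively homogeneous. It also satisfies
$$\langle G,\Pi G\rangle=|\Pi G|^2,\qquad \langle G,\vartheta\rangle\le\langle\Pi G,\vartheta\rangle\quad(\vartheta\in\Theta). \tag{A.1}$$

The B-spline reproduces affine functions: summing over $\mathbb Z^{D+1}$, we have $\sum_i\varphi(u-i)=1$ and $\sum_i i\,\varphi(u-i)=u$. At most $4^{D+1}$ units are nonzero at any point. Hence
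$$|v_\vartheta|\le|\vartheta|,\qquad |\nabla^kv_\vartheta|\le Cr^{-k}|\vartheta|\quad(k=1,2). \tag{A.2}$$

Differentiating the Cauchy density, and then averaging over the data, gives
$$|\nabla^kq|\le C\eta^{-k}q,\qquad|\nabla^km_y|\le C\eta^{-k}m_y\quad(k=1,2). \tag{A.3}$$

**Lemma A.1.** *Let $T$ be admissible, and let $\vartheta\in\Theta$ satisfy $|\vartheta|\le a$. Then $T^\vartheta(s,y)=T(s+v_\vartheta(s,y),y)$ is admissible. In particular, $T_\theta$ is admissible when $|\theta|_N\le a\sqrt N$.*

*Proof.* Let $t\ge0$, and write $(z',t')=(z,t)+v_\vartheta((z,t),y)$. Since $2r\le a/2$, all units vanish when $t\le a$. Otherwise the budget drops by at most $a$. So $t'\ge0$ in both cases. The move lies in $\mathcal K$, and therefore
$$\|T((z',t'),y)-z\|\le t'+\|z'-z\|\le t.$$
For the last claim, apply this $N$ times, using $|\theta^j|/N\le|\theta|_N/\sqrt N$. ∎

**Lemma A.2.** *If $|\vartheta|\le cr$, then*
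$$|V(F,T^\vartheta)-V(F,T)-\langle G(F,T),\vartheta\rangle|\le Cr^{-2}|\vartheta|^2 .$$

*Proof.* Fix a label and drop it from the notation. Put $v=v_\vartheta$, $\xi=|\vartheta|/r$ and $\widetilde m=m-\operatorname{div}(mv)$. For small $c$ we have $|\nabla v|\le1/2$, so $s\mapsto s+v(s)$ is a diffeomorphism. By (A.3), $m$ changes by a bounded factor between $s$ and $s+v(s)$. Taylor's formula, (A.2), (A.3) and $r\le\eta$ give
$$\widetilde m(s+v(s))=m(s)\big(1-\operatorname{div}v(s)+O(\xi^2)\big),\qquad \det(\mathrm{Id}+\nabla v)=1+\operatorname{div}v+O(\xi^2).$$
The product of these is $m(s)(1+O(\xi^2))$. A change of variables yields
$$\int g\,\widetilde m=\int g(s+v(s))\,m(s)\big(1+O(\xi^2)\big)\,ds.$$
Sum over labels and use $0\le g\le1$. ∎

**Lemma A.3.** *Let $U_0$ be $\epsilon$-strongly convex on $\mathcal W$, with minimizer $w^*$. If $U_1\ge U_0+\psi$ and $\psi$ is $A$-Lipschitz, then*
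$$\inf U_1\ge U_0(w^*)+\psi(w^*)-A^2/(2\epsilon).$$

*Proof.* We have $U_1(w)\ge U_0(w^*)+\psi(w^*)+\frac\epsilon2|w-w^*|^2-A|w-w^*|$. Minimize the last two terms. ∎

We also use four published facts.

**(F1)** For an $\epsilon$-strongly convex, $\ell$-smooth function on a closed convex set, a projected gradient step of size $\tilde\gamma\le1/\ell$ multiplies the distance to the minimizer by at most $e^{-\epsilon\tilde\gamma/2}$ [9, Theorem 3.10].

**(F2)** For an $\epsilon$-strongly convex function with unbiased stochastic gradients of norm at most $A$, projected SGD with steps $1/(\epsilon p)$ satisfies $\mathbb E|w-w^*|^2\le4A^2/(\epsilon^2K)$ after $K$ steps [23, Lemma 1].

**(F3)** Suppose a uniformly bounded function class is uniformly Lipschitz in a parameter that ranges over a bounded Euclidean set. Then the expected supremum of the difference between empirical and true means is $O(n^{-1/2})$, uniformly in the distribution [26, Example 19.7 and Corollary 19.35].

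**(F4)** Let $A_\delta$ be the $\delta$-neighbourhood of a bounded set $A\subset\mathbb R^D$, in any norm. Then $\operatorname{vol}(A_{t\delta})\le t^D\operatorname{vol}(A_\delta)$ for $t\ge1$. This is [25, Theorem 4], restated as [14, Lemma 3.3], with the inner radius sent to zero.

## Appendix B. Proofs

### Proof of Theorem 2.2

Discard labels of probability zero. Define the random move
$$\tau=(\delta-4a)\big(\lambda^*(x,y)/\delta,\,-1\big)\in\mathcal K .$$
Let $\mathbb E_y$ denote expectation restricted to the event that the label is $y$. For $u\in[0,1]$, put
$$m^u_y(s)=\mathbb E_y\,q\big(s-(x,\delta-a)-u\tau\big),\qquad \rho_y=\int_0^1m_y^u\,du,$$
$$\mathbf j_y(s)=\int_0^1\mathbb E_y\big[\tau\,q\big(s-(x,\delta-a)-u\tau\big)\big]\,du .$$
Thus $m^u_y$ is the joint density of $(s_0+u\tau,y)$. Differentiating in $u$ gives
$$-\operatorname{div}\mathbf j_y=m^1_y-m_y. \tag{B.1}$$
The flux $\mathbf j_y$ takes values in $\mathcal K$. By (A.3),
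$$|\nabla^k\mathbf j_y|\le C\eta^{-k}\rho_y\quad(k=0,1,2),\qquad |\nabla\rho_y|\le C\eta^{-1}\rho_y. \tag{B.2}$$

On $\mathcal G$, the whole segment $s_0+u\tau$ lies in $Q_0=[-b,b]^D\times[2a,\delta]$. Choose a smooth cutoff $0\le\chi\le1$ that equals $1$ on $Q_0$, is supported in $Q$, and satisfies $|\nabla^k\chi|\le Ca^{-k}$ for $k=1,2$. Set
$$v^*_y=\chi\,\mathbf j_y/m_y .$$
By (2.2) and (B.1),
$$\mathcal D_{F,T}(v^*)=\mathbb E(\chi g_y)(s_0+\tau)-\mathbb E(\chi g_y)(s_0)-\sum_y\int g_y\langle\nabla\chi,\mathbf j_y\rangle .$$
We bound the three terms in turn.

On $\mathcal G$, the state $(z,t)=s_0+\tau$ satisfies $t\ge2a$ and $\|z-x-\lambda^*\|+t\le8a$. Admissibility places $T((z,t),y)$ within $8a$ of $x+\lambda^*$. The first expectation is therefore at least $R(F)-CLa-\mathbb P(\mathcal G^c)$.

The second expectation is at most $V(F,T)$.

For the last term, $\nabla\chi$ vanishes on $Q_0$, and $\sum_y\int_{Q_0^c}\rho_y\le\mathbb P(\mathcal G^c)$. Its absolute value is thus at most $Ca^{-1}\mathbb P(\mathcal G^c)\le Ca$.

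Since $La\le\epsilon$, the theorem follows. ∎

### Proof of Theorem 3.2

We keep the notation above and put $\omega_y=\rho_y/m_y$. By (A.3) and (B.2),
$$|\nabla^kv_y^*|\le C\eta^{-k}\omega_y\quad(k\le2),\qquad|\nabla\log\omega_y|\le C/\eta .$$
Define $\vartheta^*\in\Theta$ by $\vartheta^*_{i,y}=v^*_y(ri)$, with zero weights for discarded labels. Since $v^*$ vanishes outside $Q$,
$$v_{\vartheta^*}(s,y)=\sum_{i\in\mathbb Z^{D+1}}\varphi(s/r-i)\,v_y^*(ri).$$

Let $e_y=v_{\vartheta^*}(\cdot,y)-v^*_y$. At a point $s$, subtract from $v_y^*$ its first-order Taylor polynomial, which the B-splines reproduce. This gives
$$|e_y(s)|+r|\nabla e_y(s)|\le Cr^2\sup_{\|s'-s\|_\infty\le2r}|\nabla^2v_y^*(s')|\le Cr^2\eta^{-2}\omega_y(s).$$
The last step uses $r\le\eta$. Together with (A.3), it follows that
$$|\operatorname{div}(m_ye_y)|\le Cr\eta^{-2}\rho_y=Ca\,\rho_y.$$
Since $\sum_y\int\rho_y=1$, we obtain $|\mathcal D_{F,T}(v_{\vartheta^*})-\mathcal D_{F,T}(v^*)|\le Ca$. Theorem 2.2 and (A.1) now give
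$$R(F)-V(F,T)\le\langle G(F,T),\vartheta^*\rangle+C\epsilon\le|\vartheta^*|\,|\Pi G(F,T)|+C\epsilon .$$

It remains to bound $|\vartheta^*|$. Let $\pi_y$ be the probability of label $y$. On $Q$ we have $m_y\ge c\eta\pi_y$ and $\rho_y\le C\eta^{-(D+1)}\pi_y$. Hence $|v^*_y|\le C\eta^{-(D+2)}$. As $|I|\le Cr^{-(D+1)}$,
$$|\vartheta^*|\le Cr^{-(D+1)/2}\eta^{-(D+2)}\le Ca^{-16D}=:M .\qquad∎$$

### Proof of Theorem 3.3

The main step is to show that, at a stationary point, the first block is essentially no larger than the average block. We prove this for an arbitrary law of $(s_0,y)$, so that it also applies to empirical measures.

**Lemma B.1.** *For $\beta\in(0,1]$ there is $N_0$ such that the following holds for $N\ge N_0$, every $C^1$ loss surface $F$, and every law of $(s_0,y)$. Suppose $\beta|\theta|_N^2\le8$. Then $T_\theta$ is admissible. If $\theta$ is also stationary for $\mathbb EF(T_\theta(s_0,y),y)-\frac\beta2|\theta|_N^2$, then $|\Pi G^0|\le3\sqrt\beta$, where*
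$$\langle G^0,\vartheta\rangle=\mathbb E\big\langle\nabla_{s_0}F(T_\theta(s_0,y),y),\,v_\vartheta(s_0,y)\big\rangle .$$
*One can take $\log N_0\le Cr^{-2}\beta^{-1/2}$.*

*Proof.* Admissibility follows from Lemma A.1 once $N\ge8/(\beta a^2)$.

Write $h=1/N$ and $v^j=v_{\theta^j}(\cdot,y)$. Let $p_j$ be the gradient of the final loss with respect to $s_j$. Backpropagation gives
$$p_{j-1}=\big(\mathrm{Id}+h\nabla v^j(s_{j-1})\big)^{\!\top}p_j,\qquad|p_N|\le L .$$
By (A.2) and $h\sum_j|\theta^j|\le\sqrt{8/\beta}$, every $p_j$ satisfies
$$|p_j|\le\Gamma:=L\exp(Cr^{-2}\beta^{-1/2}).$$
In the rest of this proof, $O(\cdot)$ hides a fixed polynomial in $\Gamma$, $1/r$ and $1/\beta$. These quantities do not depend on $N$.

For $1\le j\le N$, define $G^j$ by $\langle G^j,\vartheta\rangle=\mathbb E\langle p_j,v_\vartheta(s_{j-1},y)\rangle$. Then $|G^j|\le\Gamma$. The gradient of the objective in $\theta^j$ is $h(G^j-\beta\theta^j)$, so stationarity means
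$$\beta\theta^j=\Pi G^j. \tag{B.3}$$

In particular $|\theta^j|\le\Gamma/\beta$. Hence $s_j-s_{j-1}=O(h)$ and $p_j-p_{j-1}=O(h)$. It follows that $G^{j+1}-G^j=O(h)$ for $0\le j<N$. Applying (B.3) again gives $\theta^{j+1}-\theta^j=O(h)$ for $1\le j<N$.

In the direction $\theta^j$, the first-order change in $G^j$ cancels. For $1\le j<N$,
$$\begin{aligned}
\langle G^{j+1}-G^j,\theta^j\rangle
&=\mathbb E\big\langle p_{j+1},\ v^j(s_j)-v^j(s_{j-1})-h\nabla v^{j+1}(s_j)\,v^j(s_{j-1})\big\rangle\\
&=h\,\mathbb E\big\langle p_{j+1},\ (\nabla v^j-\nabla v^{j+1})(s_j)\,v^j(s_{j-1})\big\rangle+O(h^2)\\
&=O(h^2).
\end{aligned}$$
The first line uses the recursion for $p_j$. The second is Taylor's formula with $s_j-s_{j-1}=hv^j(s_{j-1})$. The third uses $\theta^{j+1}-\theta^j=O(h)$.

On the other hand, (A.1) and (B.3) give
$$\langle G^{j+1}-G^j,\theta^j\rangle\le\beta\langle\theta^{j+1},\theta^j\rangle-\beta|\theta^j|^2\le\tfrac\beta2\big(|\theta^{j+1}|^2-|\theta^j|^2\big).$$
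Thus $|\theta^j|^2\le|\theta^{j+1}|^2+O(h^2)$, and so $|\theta^1|^2\le|\theta^j|^2+O(h)$ for every $j$. Averaging over $j$ yields $|\theta^1|^2\le8/\beta+O(h)$. Therefore
$$|\Pi G^0|\le\beta|\theta^1|+O(h)\le\sqrt{8\beta+O(h)}+O(h).$$
This is at most $3\sqrt\beta$ once $N$ exceeds a fixed polynomial in $\Gamma$, $1/r$ and $1/\beta$. ∎

We now prove the theorem, taking $M\ge1$ without loss of generality. Since $0\le V\le1$, the hypothesis $J(\theta)\ge J(0)$ gives $\beta|\theta|_N^2\le2$. Under the true law of $(s_0,y)$, integration by parts gives $G^0=G(F,T_\theta)$. Lemma B.1, Theorem 3.2 and (2.1) yield
$$R(F)-R(F,\lambda_{T_\theta})\le3M\sqrt\beta+C\epsilon\le C\epsilon.$$
For $\beta=(\epsilon/M)^2$ we have $r^{-2}\beta^{-1/2}\le Ca^{-16D-15}\le Ca^{-31D}$, which gives the stated depth. ∎

### Proof of Theorem 4.1

Let $S=\{\theta\in\Theta^N:\beta|\theta|_N^2\le8\}$, a compact convex set. By A0, A2 and (A.2), $\nabla U$ is bounded and $\ell$-Lipschitz on $\mathcal W\times S$. The bound and the constant $\ell\ge1$ do not depend on the sample. By A1, $U$ is $\epsilon$-strongly convex in $w$.

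Let $w^*(\theta)$ be the minimizer and $\Psi(\theta)$ the minimum value. Put $\kappa=\ell/\epsilon$. Adding the optimality conditions at two values of $\theta$ shows that $w^*$ is $\kappa$-Lipschitz on $S$.

*Step 1: the iterates approach stationary pairs.* Take $\tilde\gamma\le1/\ell$, and put
$$\mu=1-e^{-\epsilon\tilde\gamma/2},\qquad e_k=|w_{k+1}-w^*(\theta_k)|,\qquad\Delta_k=|\theta_{k+1}-\theta_k|.$$
Suppose $\theta_k,\theta_{k+1}\in S$. By (F1), $e_{k+1}\le(1-\mu)(e_k+\kappa\Delta_k)$. Convexity of the square then gives
$$e_{k+1}^2\le(1-\mu)e_k^2+\kappa^2\Delta_k^2/\mu .$$

Apply Lemma A.3 with $\psi(w)=\langle\nabla_\theta U(w,\theta_k),\theta_{k+1}-\theta_k\rangle-\frac\ell2\Delta_k^2$, which is $\ell\Delta_k$-Lipschitz. The projected step satisfies $\langle\nabla_\theta U(w_{k+1},\theta_k),\theta_{k+1}-\theta_k\rangle\ge\Delta_k^2/\bar\gamma$. Hence
$$\Psi(\theta_{k+1})\ge\Psi(\theta_k)+\Delta_k^2/\bar\gamma-\ell e_k\Delta_k-\kappa\ell\Delta_k^2 .$$

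Let $\mathcal E_k=\Psi(\theta_k)-e_k^2/4$. Choose $\bar\gamma$ so that $\frac1{2\bar\gamma}\ge\kappa\ell+\frac{\kappa^2}{4\mu}+\frac{2\ell^2}\mu$. The last two displays imply
$$\mathcal E_{k+1}-\mathcal E_k\ge\frac{\Delta_k^2}{2\bar\gamma}+\frac\mu8e_k^2. \tag{B.4}$$

We have $\mathcal E_0\ge-1$ and $\Psi(\theta)\le2-\frac\beta2|\theta|_N^2$. So $\mathcal E_k\ge-1$ implies $\beta|\theta_k|_N^2\le6$. Since the gradient is bounded, a small enough $\bar\gamma$ then ensures $\theta_{k+1}\in S$. By induction, all iterates lie in $S$ and (B.4) always holds. In particular, every $T_{\theta_k}$ is admissible.

As $\mathcal E_k\le2$, we get $\Delta_k\to0$ and $e_k\to0$. At every limit point $(w,\theta)$ of the iterates, therefore, $w=w^*(\theta)$ and $\theta$ is stationary for $U(w,\cdot)$.

*Step 2: stationary pairs have a small gap.* Let $G_n(w,\theta)$ be the vector $G^0$ of Lemma B.1 for the empirical measure. Its mean is $G(F_w,T_\theta)$. Define
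$$Z=\sup_{\mathcal W\times S}\Big(|V_n(F_w,T_\theta)-V(F_w,T_\theta)|+|G_n(w,\theta)-G(F_w,T_\theta)|\Big).$$
By A2 and (A.2), the functions being averaged are uniformly bounded and uniformly Lipschitz in $(w,\theta)$. So (F3) gives $\mathbb EZ=O(n^{-1/2})$.

Fix a limit point $(w,\theta)$. Lemma B.1 gives $|\Pi G_n(w,\theta)|\le3\sqrt\beta$. By Theorem 3.2,
$$R(F_w)\le V(F_w,T_\theta)+C\epsilon+MZ .$$
Since $w$ minimizes $U(\cdot,\theta)$, every $w'\in\mathcal W$ satisfies
$$V(F_w,T_\theta)\le V(F_{w'},T_\theta)+\epsilon+2Z.$$
With (2.1), these give $\operatorname{Gap}(w,\lambda_{T_\theta})\le C\epsilon+(M+2)Z$. The gap is continuous on the compact set $\mathcal W\times S$, so the theorem holds with $Z_n=(M+2)Z$. ∎

### Proof of Theorem 4.2

By (A.3) and the bounded overlap of the units, the vector (4.1) has norm at most $C/r$. The same formula shows that $G(F_w,T)$ is $(CL'/r)$-Lipschitz in $w$. If the constant in $\gamma$ is small, then $|\vartheta_k|\le C\gamma/r$ meets the hypotheses of Lemmas A.1 and A.2. In particular, every $T_k$ is admissible.

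Let $w_k^*$ minimize $V(F_w,T_k)+\epsilon|w|^2$, and let $\Psi_k\in[0,2]$ be the minimum value. Put $G_k=G(F_{w_k},T_k)$ and $G_k^*=G(F_{w_k^*},T_k)$. By (F2), applied conditionally on the past,
$$\mathbb E|w_k-w_k^*|^2\le CL'^2/(\epsilon^2K). \tag{B.5}$$
Also $\mathbb E|\widehat G_k-G_k|^2\le C/(r^2K)$. Hence $e_k=|\widehat G_k-G_k^*|$ satisfies
$$\mathbb Ee_k^2\le CL'^4/(\epsilon^2r^2K).$$

Lemmas A.2 and A.3 give
$$\Psi_{k+1}\ge\Psi_k+\langle G_k^*,\vartheta_k\rangle-\frac{CL'^2}{\epsilon r^2}|\vartheta_k|^2 .$$
Choose the constant in $\gamma$ so that the last coefficient is at most $1/(4\gamma)$. With $u_k=|\Pi\widehat G_k|$, (A.1) yields
$$\Psi_{k+1}-\Psi_k\ge\gamma u_k^2-\gamma e_ku_k-\tfrac\gamma4u_k^2\ge\tfrac\gamma4u_k^2-\tfrac\gamma2e_k^2 .$$
Sum over $k$, and use $|\Pi G_k|\le u_k+|\widehat G_k-G_k|$. This gives
$$\frac1K\sum_{k<K}\mathbb E|\Pi G_k|^2\le\frac{C}{\gamma K}+\frac{CL'^4}{\epsilon^2r^2K}\le\frac{CL'^4}{\epsilon^2r^2K}.$$

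Take $K=\lceil M^2L'^4\epsilon^{-4}r^{-2}\rceil$, which is at most $CL'^4(L/\epsilon)^{50D}$. For the random index $k$, Theorem 3.2 then gives
$$\mathbb E\big[R(F_{w_k})-V(F_{w_k},T_k)\big]\le C\epsilon.$$
On the defense side,
$$V(F_{w_k},T_k)\le\min_{w'}V(F_{w'},T_k)+\epsilon+L'|w_k-w_k^*|.$$
By (B.5), the last term has mean at most $C\epsilon$. Adding the two bounds and using (2.1) completes the proof. ∎

### Proof of Corollary 4.3

Let $\psi_i$ be the $D$-variate cubic B-splines on the grid $h\mathbb Z^D$. Take $h=c\epsilon$ small enough that $\psi_i$ is supported within $\|\cdot\|$-distance $\epsilon$ of $hi$. Let $I'$ index those whose support meets $[-b,b]^D$. Write $\bar z$ for $z$ clipped to this box, and set
$$f_w(z)=|I'|^{1/2}\sum_{i\in I'}\psi_i(\bar z)\,w_i,\qquad \mathcal W=\big(|I'|^{-1/2}\mathcal V\big)^{I'} .$$
Assumptions A0 and A1 hold with $L\le C/\epsilon$ and $L'\le C\epsilon^{-D/2}$. By Theorem 4.2, $C\epsilon^{-O(D)}$ samples give an expected gap of at most $C\epsilon$.

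Define $\widetilde\lambda$ by moving $z=x+\widehat\lambda$ to the grid point $hi$ with probability $\psi_i(z)$. Given any Borel $f$, put $w_i=|I'|^{-1/2}f(hi)$. Condition on the training run. The definition of the gap and Jensen's inequality give
$$R(F_{\widehat w})-\operatorname{Gap}(\widehat w,\widehat\lambda)\le R(F_w,\widehat\lambda)\le\mathbb E\,\mathcal L(f(x+\widetilde\lambda),y)\le\mathbb E\sup_{\|u\|\le\delta+\epsilon}\mathcal L(f(x+u),y).$$
Take the infimum over $f$, and note that $R(F_{\widehat w})\ge R^*_\delta$. This proves the first two claims.

For the last claim, fix $f$, a label $y$ and a level $u\in[0,1]$. Let $A$ be the set of points $z$ within distance $\delta+1$ of the cube at which $\mathcal L(f(z),y)>u$. By (F4),
$$\operatorname{vol}(A_{\delta+\epsilon}\setminus A_\delta)\le\big((1+\epsilon/\delta)^D-1\big)\operatorname{vol}(A_\delta)\le C\epsilon .$$
Integrate over $u$ and sum over $y$. Increasing the attack strength from $\delta$ to $\delta+\epsilon$ therefore raises the adversarial risk of every $f$ by at most $CB\epsilon$. ∎
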